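\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sub}{\mathcal{S}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Tight Regret Bounds for Search in Smooth Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bandit Algorithm for Smooth Trees (BAST) of Coquelin and Munos has a finite total regret with high probability. Its bound, like those of its successors, pays for every node that contains a near-optimal leaf. We show that this can be exponentially too much. First, we prove a lower bound given by an explicit average $W$ over the leaves. We then introduce \emph{Median BAST}, which attains $W$ under a weaker assumption than that of BAST. For exponential, polynomial and linear smoothness sequences, this determines the optimal regret for the worst arrangement of given leaf values, up to absolute constants and an iterated logarithm that cannot be removed in general. The constants do not depend on the depth, the dimension or the smoothness. Finally, we introduce \emph{Witness BAST}, which adapts to the arrangement. On every smooth tree with a unique optimal leaf, it is within factors logarithmic in the size of the tree and in the inverse gap of any algorithm that tolerates a fixed fraction of exceptions to smoothness, even one designed for that tree. We give trees on which the earlier bounds are exponential in the depth while ours is polynomial, and trees of dimension $c$ on which the regret drops from $\Delta^{-1-c}$ to $\tilde O(\Delta^{-2})$.
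\end{abstract}

\section{Introduction}

A bandit algorithm can search a very large tree only if it can discard a branch after sampling a few of its leaves. Coquelin and Munos \cite{CM} showed that smoothness of the rewards makes this possible. In this paper we determine how much regret such cuts must cost.

Consider a complete binary tree of depth $D\geq1$, with $N=2^D$ leaves. At round $t$ the algorithm selects a leaf $j_t$ and receives an independent reward $x_t\in[0,1]$ from the unknown law of that leaf. Let $\mu_j$ be the mean of leaf $j$, let $\mu^*=\max_j\mu_j$, and let $\Delta_j=\mu^*-\mu_j$ be the gap of $j$. We assume that some gap is positive, and write $\Delta$ for the smallest positive one. We study the pseudo-regret and its limit, the \emph{total regret}:
$$\bar R_n\eqdef\sum_{t=1}^n\Delta_{j_t},\qquad \bar R_\infty\eqdef\sup_n\bar R_n .$$

The algorithm is given coefficients $\infty\geq\delta_0\geq\dots\geq\delta_{D-1}>\delta_D=0$. We use two assumptions.
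\begin{itemize}
\item[$(S)$] The means of the leaves below any node of depth $d$ differ by at most $\delta_d$.
\item[$A(p)$] There is an optimal leaf such that, for every $d$, at most a fraction $p$ of the leaves below its ancestor of depth $d$ have a gap larger than $\delta_d$. Here $0\leq p<1$.
\end{itemize}
Clearly $(S)\Rightarrow A(0)\Rightarrow A(p)$. Assumption $(S)$ is that of \cite{CM}, whose conference version also considers $A(0)$. The sequences proposed there are exponential ($\delta\gamma^d$), polynomial ($\delta d^\alpha$, $\alpha<0$) and linear ($\delta(D-d)$). All three are convex in $d$.

BAST descends the tree by following the child with the larger $B$ value. For a node of depth $d$ with $n$ visits and average reward $X$, this value is $X+\delta_d+c_n$, capped at an inner node by the larger value of its children. Here $c_n>n^{-1/2}$ is of order $\sqrt{\log(Nn/\beta)/n}$. For the exponential sequence, Theorem 4 of \cite{CM} (in its conference form) states that with probability $1-\beta$,
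\begin{equation}\label{eq:CM}
\bar R_\infty=O\Big(\sum_{j:\,0<\Delta_j\leq\eta}\frac1{\Delta_j}\log\frac{N}{\beta\Delta_j^2}+\frac{(3\delta)^c}{\eta^{2+c}}\log\frac N{\beta\eta^2}\Big),
\end{equation}
where $\eta$ is a free parameter and $c\eqdef\log2/\log(1/\gamma)$ plays the role of a dimension.

Later analyses count near-optimal cells at each scale \cite{KSU,HOO,HCT}, or use the volume of the near-optimal set under a H\"older condition \cite{AOS}. The closest result is due to Potfer and Perchet \cite{PP}. They bound the regret of Lipschitz bandits on a cube by $\log n$ times an integral of a power of the gap, and give a lower bound for its outer part (see also \cite{SJ}). Their argument follows the noiseless analysis of \cite{BCG} and passes through packing numbers at dyadic scales. Changing a scale by a constant factor changes such a count by a factor exponential in the dimension. Accordingly, the upper and lower bounds of \cite{BCG} differ by such a factor, which remains in the refinement \cite{Zhao}. For linear or polynomial sequences there is no fixed dimension, and the loss can be exponential in $D$. Finally, \cite{MCP} attains the exact constant of $\log n$ for Lipschitz bandits, in the limit where $n$ grows and the set of arms is fixed.

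Our bounds are expressed through the functions
\begin{equation}\label{eq:w}
s_d(a)\eqdef\frac{(a-\delta_d)_+^2}{a},\qquad w(a)\eqdef\min_{0\leq d\leq D}\frac{2^d}{s_d(a)},\qquad W(\eta)\eqdef\frac1N\sum_{j}w(\Delta_j\vee\eta),
\end{equation}
where the sum is over the leaves, and we set $W\eqdef W(\Delta)$. One may read $1/s_d(a)$ as the regret needed to cut a node of depth $d$ by sampling a leaf of gap $a$. Thus $w(a)$ is the regret needed to cut a whole tree whose gaps all equal $a$.

First, in Section \ref{sec:lower}, we show that sorting the leaves preserves $(S)$, and that for convex sequences the sorted tree forces a total regret $\Omega(W\log(1/\beta))$.

Next, in Section \ref{sec:median}, we prove that Median BAST has a total regret
$$O\big(W\,[\log(1/\beta)+\log\log(4N/\Delta)]\big)$$
on every smooth tree. Both constants are absolute. This improves (\ref{eq:CM}), and for the linear sequence it can be polynomial in $D$ where the counting bounds are exponential.

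Finally, in Section \ref{sec:witness}, we go below $W$ on favorable arrangements. We characterize the regret on each individual tree by a minimum cut, up to logarithmic factors, relative to algorithms that remain valid under $A(p)$. We also show that no such comparison is possible with $p=0$.

\paragraph{Additional notations:} $\LL(i)$ is the set of leaves below node $i$, $d_i$ is the depth of $i$, and $\Sub$ is the set of sub-optimal leaves. The depth of the last common ancestor of two leaves is $d(j,k)$, with $d(j,j)=D$. We set $s_d(0)=0$ and $1/0=\infty$. Each $s_d$ is continuous, increasing where it is positive, and satisfies $s_d(2a)\geq2s_d(a)$. Hence $w$ is continuous and strictly decreasing, and
\begin{equation}\label{eq:wfacts}
1/a\leq w(a)\leq N/a,\qquad w(2a)\leq w(a)/2,\qquad w(a)=N/a\ \text{ for }a\leq\delta_{D-1}.
\end{equation}
The letter $C$ denotes absolute constants, and $\beta\in(0,1)$.

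\section{Lower regret bound for smooth trees}\label{sec:lower}

We call an algorithm \emph{$\beta$-safe} under an assumption if $\Prob(\bar R_\infty=\infty)\leq\beta$ on every tree with Bernoulli rewards and a unique optimal leaf that satisfies this assumption. No rate is required, so a safe algorithm may be designed for one particular tree. We write $\med_\mu$ for the smallest $r\in[0,\infty]$ such that $\Prob_\mu(\bar R_\infty\leq r)\geq1/2$.

\emph{In all lower bounds for safe algorithms, $\beta\leq1/16$, and $\mu$ has Bernoulli rewards, means in $[1/4,3/4]$ and a unique optimal leaf.} We write
$$\lambda\eqdef\frac{\log(1/\beta)}{24},\qquad \chi\eqdef\sup_{a>0}\ w(a)\sum_{d=0}^D2^{-d}s_d(a).$$

\begin{theorem}\label{thm:lower}
Let $\mu$ satisfy $(S)$, and let $\mu^\downarrow$ be the tree with the same means, sorted in decreasing order from left to right. Then $\mu^\downarrow$ satisfies $(S)$, and every algorithm that is $\beta$-safe under $(S)$ has
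$$\med_{\mu^\downarrow}\geq\frac{W\log(1/\beta)}{96\,\chi}.$$
Moreover $\chi\leq D+1$ for every sequence, and $\chi\leq14$ if $(\delta_0,\dots,\delta_{D-1})$ is convex.
\end{theorem}

We start with a standard change of measure (see \cite{GL,KCG}), applied at the time when the regret crosses a given level.

\begin{lemma}\label{lem:change}
Consider an algorithm that is $\beta$-safe under some assumption, with $r=\med_\mu<\infty$. There are numbers $\rho_j\geq0$, $j\in\Sub$, with sum at most $r$, such that
$$\sum_{j\in\Sub}\rho_j\frac{(\nu_j-\mu_j)^2}{\Delta_j}\geq\lambda$$
for every Bernoulli tree $\nu$ that satisfies the assumption, has means in $[1/4,0.78]$, agrees with $\mu$ on the optimal leaf of $\mu$, and has another leaf as its unique optimum.
\end{lemma}

\begin{proof}
Compute the regret with the gaps of $\mu$. Stop the experiment, before the reward is observed, at the first round whose selected leaf takes the regret above $r$. Let $\rho_j$ be $\Delta_j$ times the expected number, under $\mu$, of rewards observed from $j$. Then $\sum_j\rho_j\leq r$.

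The event $E_n=\{\bar R_n\leq r\}$ is determined by the stopped experiment. Let $\kl$ be the Bernoulli relative entropy. The chain rule, the data processing inequality and $\kl(u,v)\leq(u-v)^2/(v(1-v))$ give
$$\kl\big(\Prob_\mu(E_n),\Prob_\nu(E_n)\big)\leq6\sum_{j\in\Sub}\rho_j(\nu_j-\mu_j)^2/\Delta_j .$$
On $\bigcap_nE_n$ the algorithm eventually selects only the optimal leaf of $\mu$, which is sub-optimal for $\nu$. Thus $\lim_n\Prob_\nu(E_n)\leq\beta$, while $\Prob_\mu(E_n)\geq1/2$. Since
\begin{equation}\label{eq:kl}
\kl(u,v)\geq u\log(1/v)-\log2,
\end{equation}
the right side above is at least $\frac12\log(1/\beta)-\log2\geq\frac14\log(1/\beta)$.
\end{proof}

Suppose that $\mu$ satisfies $(S)$, and let $k\in\Sub$. As in \cite{MCP}, take
$$\nu_j=\max\{\mu_j,\ \mu^*+\zeta-\delta_{d(j,k)}\},\qquad 0<\zeta<\min(\delta_{D-1},0.03).$$
Both terms of the maximum satisfy $(S)$ as functions of $j$, hence so does $\nu$. Its unique optimum is $k$, and the optimal leaf of $\mu$ is unchanged. Letting $\zeta\to0$ in Lemma \ref{lem:change}, we obtain, for an algorithm that is safe under $(S)$,
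\begin{equation}\label{eq:cone}
\sum_{j\in\Sub}\rho_j\,s_{d(j,k)}(\Delta_j)\geq\lambda\qquad\text{for all }k\in\Sub .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a depth $d$ and let $b=2^{D-d}$. For each node of depth $d$ in $\mu$, take the largest mean below it, and sort these numbers as $z_1\geq z_2\geq\cdots$. At most $(m-1)b$ means exceed $z_m$, and at least $mb$ means are at least $z_m-\delta_d$. So the means of ranks $(m-1)b+1,\dots,mb$ lie in $[z_m-\delta_d,z_m]$. This proves that $\mu^\downarrow$ satisfies $(S)$.

We now work in $\mu^\downarrow$, and may assume that the median is finite. For $0\leq h<D$, let $T_h$ be the set of leaves of ranks $2^h+1,\dots,2^{h+1}$, and let $b_h$ be its largest gap. These sets are the branches that leave the optimal path. If $k\in T_h$ and $j\notin T_h$, the last common ancestor of $j$ and $k$ is optimal, so $s_{d(j,k)}(\Delta_j)=0$. For a given $j$, at most $N2^{-d}$ leaves $k$ have $d(j,k)=d$. Summing (\ref{eq:cone}) over $k\in T_h$ therefore gives
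$$2^h\lambda\leq\sum_{j\in T_h}\rho_j\,N\sum_d2^{-d}s_d(b_h)\leq\frac{N\chi}{w(b_h)}\sum_{j\in T_h}\rho_j .$$
Hence $\med_{\mu^\downarrow}\geq\frac{\lambda}{N\chi}\sum_h2^hw(b_h)$. On the other hand, $b_0=\Delta$, and the gaps in $T_h$ are at least $b_{h-1}$ for $h\geq1$. Thus
$$NW\leq2w(b_0)+\sum_{h=1}^{D-1}2^hw(b_{h-1})\leq4\sum_{h=0}^{D-1}2^hw(b_h),$$
which proves the bound on the median.

Finally, $\chi$ bounds the ratio of the sum of the $D+1$ numbers $y_d=2^{-d}(a-\delta_d)_+^2$ to their maximum, so $\chi\leq D+1$. In the convex case, let $f$ be the first depth with $\delta_f<a$. For $1\leq r\leq D-1-f$, concavity of $a-\delta_d$ gives $a-\delta_{f+r}\leq r(a-\delta_{f+1})$, that is, $y_{f+r}\leq r^22^{1-r}y_{f+1}$. These terms sum to at most $12\max_dy_d$, and only $y_f$ and $y_D$ remain.
\end{proof}

The theorem does not require $\mu$ to be smoother than the algorithm is told, in contrast with the lower bounds of \cite{BCG,SJ}. The next result adapts an argument of Farrell \cite{Farrell}. It shows that no single algorithm has a regret $O(W\log(1/\beta))$ on all trees.

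\begin{prop}\label{prop:loglog}
Let $D=1$ and consider an algorithm that is $\beta$-safe under $(S)$. Let $r(a)$ be its median total regret for the means $(1/2,1/2-a)$, for which $W=2/a$ when $a$ is small. Then
$$\limsup_{a\downarrow0}\frac{a\,r(a)}{\log\log(1/a)}\geq\frac1{32}.$$
\end{prop}

\begin{proof}
Write $\Prob_a$ for the law of the experiment, with $a$ of either sign, and $T$ for the total number of visits to the second leaf. If we stop before the $(t+1)$-th reward of this leaf, the relative entropy of $\Prob_a$ with respect to $\Prob_0$ is at most $4a^2t$. Safety gives $\Prob_a(T\leq t)\leq\beta$ for small $a<0$. Letting $a\uparrow0$ in Pinsker's inequality gives $\Prob_0(T\leq t)\leq\beta$ for every $t$.

For $a>0$, Pinsker's inequality then gives $\Prob_a(T\leq1/(128a^2))\leq\beta+1/8\leq1/4$. Thus $G_a=\{1/(128a^2)<T\leq r(a)/a\}$ has $\Prob_a(G_a)\geq1/4$, and (\ref{eq:kl}) yields $\Prob_0(G_a)\geq e^{-16ar(a)}/16$. Suppose the claim is false and take $a=e^{-m^2}$. For large $m$ the events $G_a$ are disjoint and have $\Prob_0$-probability at least $1/(16m)$, which is impossible.
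\end{proof}

\section{Median BAST}\label{sec:median}

The guarantee of BAST for a node depends on the best leaf below it. We instead judge a node by the median of a few leaves drawn at random. We also choose the scales so that the cost $w$ doubles from one stage to the next. The gap threshold may then decrease very slowly, which is what avoids a loss in the dimension. The optimistic order of expansion is that of \cite{CM,HOO,HCT}. Uniform sampling within cells appears in \cite{AOS,Slivkins}, and medians of means were used for bandits in \cite{BCL}.

For $m\geq0$, let $w_m\eqdef2^mw(1)$ and define $a_m\in(0,1]$ by $w(a_m)=w_m$. Let $d_m$ be the largest depth attaining the minimum in $w(a_m)$, and set
$$\epsilon_m\eqdef a_m-\delta_{d_m}>0,\qquad t_m\eqdef\lceil6/\epsilon_m^2\rceil,\qquad \beta_m\eqdef\frac{\beta}{20(m+1)^2}.$$
Let $K_m$ be the smallest odd integer that is at least $8\log(1/\beta_m)$.

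By (\ref{eq:wfacts}), $a_m\leq2a_{m+1}$ and $a_m\to0$. The depths $d_m$ are non-decreasing. Indeed, for $d<d'$, the ratio $s_d(a)/s_{d'}(a)$ is non-decreasing on $a>\delta_{d'}$, and both terms vanish for $a\leq\delta_{d'}$. So if $d'$ is at least as good as $d$ at $a_m$, it remains so at $a_{m+1}$.

A \emph{cell of stage $m$} is a pair $(m,i)$, where $i$ is a node of depth $d_m$. Its children are the cells of stage $m+1$ that it contains; there is only one if $d_{m+1}=d_m$. Algorithm \ref{alg:median} maintains a set of active cells that partitions the leaves.

\begin{algorithm}[ht]
\caption{Median BAST}\label{alg:median}
\begin{algorithmic}
\STATE Activate all cells of stage $0$, with $B=1$
\LOOP
\STATE Select an active cell $(m,i)$ with the largest $B$ value, and call this value $U$
\STATE {\bf Test the cell with $K_m$ probes.} For each probe:
\STATE \quad Draw a leaf uniformly from $\LL(i)$ and sample it up to $t_m$ times
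\STATE \quad Abandon the probe as soon as the sum of its terms $U-x_t$ exceeds $3a_mt_m$
\STATE \quad Its score is $-1$ if it was abandoned, and its average reward otherwise
\STATE {\bf Replace the cell by its children}, each with
$B=\min\{U,\ \text{median score}+\delta_{d_m}+\epsilon_m/2\}$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:median}
Assume $A(1/8)$, and let $\ell(\eta)\eqdef\log\big(20(1+\log_2w(\eta))^2/\beta\big)$. With probability at least $1-\beta$, Median BAST satisfies
$$\bar R_n\leq C\,\ell(\eta)\,W(\eta)+40\,\eta n\qquad\text{for all $n\geq1$ and all $\eta\in(0,1]$}.$$
If moreover $(S)$ holds or the optimal leaf is unique, then on the same event
$$\bar R_\infty\leq C\,\ell(\Delta)\,W .$$
\end{theorem}

Since $w(\Delta)\leq N/\Delta$, for convex sequences this matches Theorem \ref{thm:lower} up to an absolute constant as soon as $\beta\leq1/\log(N/\Delta)$. For larger $\beta$ the only difference is an iterated logarithm, which Proposition \ref{prop:loglog} shows to be necessary in general.

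\begin{proof}
We use the maximal form of Hoeffding's inequality. Let $Z_t$ be the sum of the first $t$ terms of a sequence of centered rewards, each selected before it is observed. Then $\exp(\pm\xi Z_t-\xi^2t/8)$ is a supermartingale, so for each sign and all $\xi,u>0$,
\begin{equation}\label{eq:hoeffding}
\Prob\big(\exists t:\ \pm Z_t\geq\xi t/8+u/\xi\big)\leq e^{-u}.
\end{equation}

Put $g_m=K_mw_m$, and call $\kappa_m=K_ma_mt_m$ the \emph{cost} of a cell of stage $m$. We have $K_m\leq9\log(1/\beta_m)$, $K_{m+1}\leq2K_m$ and $2^{d_m}a_m/\epsilon_m^2=w_m$. Therefore
\begin{equation}\label{eq:cost}
g_{m+1}\leq4g_m,\qquad 6g_m\leq2^{d_m}\kappa_m\leq7g_m .
\end{equation}

Draw in advance, independently, the leaf and the $t_m$ rewards of every probe of every cell. Call a probe \emph{accurate} if all partial sums of its centered rewards are smaller than $t_m\epsilon_m/2$ in absolute value. By (\ref{eq:hoeffding}) with $\xi=2\epsilon_m$ and $u=t_m\epsilon_m^2/2$, a probe is inaccurate with probability at most $2e^{-3}<1/8$. We will also use the following consequence of Hoeffding's inequality: among $K_m$ independent events of probability at most $1/4$, at least half occur with probability at most $e^{-K_m/8}\leq\beta_m$.

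\medskip\noindent\emph{The selected values are upper bounds on $\mu^*$.}
Consider the cells that contain the optimal leaf of Assumption $A(1/8)$, one per stage. Let $\EE_1$ be the event that, in each of them, more than half of the probes are accurate and use a leaf of gap at most $\delta_{d_m}$. It fails with probability at most $\sum_m\beta_m$.

We show by induction that, under $\EE_1$, the cell of stage $m$ in this sequence is activated only with a value in $[\mu^*,\mu^*+2a_m]$. This holds for $m=0$, since $a_0=1$. If it holds at stage $m$, then for each of the probes above, the partial sums of $U-x_t$ stay below $t_m(2a_m+\delta_{d_m}+\epsilon_m/2)<3a_mt_m$. Such a probe is not abandoned, and its score lies in $[\mu^*-\delta_{d_m}-\epsilon_m/2,\ \mu^*+\epsilon_m/2]$. The median lies in the same interval. So the children receive a value in $[\mu^*,\mu^*+a_m]$, and $a_m\leq2a_{m+1}$.

One of these cells is always active. Hence, under $\EE_1$, every test has $U\geq\mu^*$.

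\medskip\noindent\emph{The regret of a stage.}
Let $Q_m$ be the number of cells of stage $m$ that contain a sub-optimal leaf and whose test has begun by round $n$. Consider the rounds up to $n$ at which a test of stage $m$ samples a sub-optimal leaf. There are at most $K_mt_mQ_m$ of them. Let $Z$ be the sum of their centered rewards. Apply (\ref{eq:hoeffding}) with $\xi=4a_m$ and $u=\log(1/\beta_m)$, and note that $t_m\geq6/a_m^2$. We obtain an event $\EE_2$, failing with probability at most $\sum_m\beta_m$, under which, for all $m$ and $n$,
$$Z\leq\kappa_mQ_m/2+\kappa_m/192 .$$
Under $\EE_1$, the sum of $\mu^*-x_t$ over any probe, finished or not, is at most $3a_mt_m+1\leq\frac{19}6a_mt_m$. Since $\Delta_{j_t}=(\mu^*-x_t)+(x_t-\mu_{j_t})$, we deduce that
\begin{equation}\label{eq:stage}
\text{the regret of stage $m$ up to round $n$ is at most }4\kappa_mQ_m .
\end{equation}
(If $Q_m=0$, this regret is zero.)

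\medskip\noindent\emph{The number of tested cells.}
Call a cell of stage $m$ \emph{promising} if at least $1/8$ of its leaves have a gap smaller than $a_m$. Say that a cell \emph{slips} if it is not promising, but at least half of its probes are inaccurate or use a leaf of gap smaller than $a_m$. A given cell slips with probability at most $\beta_m$. If a tested cell is not promising and does not slip, its median score is smaller than $\mu^*-a_m+\epsilon_m/2$. Its children then have $B<\mu^*$, and under $\EE_1$ they are never tested.

Let $\mathcal T_m$ be the set of cells of stage $m$ that contain a sub-optimal leaf and all of whose proper ancestors are promising or slip. Let $v_m$ be the fraction of the leaves covered by $\mathcal T_m$. Under $\EE_1$ we have $Q_m\leq2^{d_m}v_m$. So by (\ref{eq:cost}) and (\ref{eq:stage}), the regret of stage $m$ is at most $28g_mv_m$.

As in \cite{JMNB}, we control the errors on sub-optimal cells in aggregate. The set $\mathcal T_m$ depends only on probes of earlier stages. By Markov's inequality, conditionally on these probes, the slipping cells of $\mathcal T_m$ cover a fraction larger than $v_m/8$ with probability at most $8\beta_m$. Let $\EE_3$ be the event that this happens for no $m$. The event $\EE=\EE_1\cap\EE_2\cap\EE_3$ fails with probability at most $10\sum_m\beta_m\leq\beta$, and we work under $\EE$ from now on.

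Let $F(a)$ be the fraction of leaves with a gap smaller than $a$. The promising cells of stage $m$ cover a fraction at most $8F(a_m)$, so
\begin{equation}\label{eq:rec}
v_{m+1}\leq8F(a_m)+v_m/8 .
\end{equation}
Let $M$ be the first stage with $a_M\leq\eta$. Multiply (\ref{eq:rec}) by $g_{m+1}\leq4g_m$, sum over $m<M$, and use $v_0\leq1$. After moving the terms $g_mv_m/2$ to the left, we get
\begin{equation}\label{eq:sum}
\sum_{m\leq M}g_mv_m\leq2g_0+64\sum_{m<M}g_mF(a_m).
\end{equation}
A leaf $j$ contributes to the last sum only at stages with $a_m>\Delta_j\vee\eta$. At these stages $2^m\leq w_m\leq w(\Delta_j\vee\eta)\leq w(\eta)$. Hence $K_m\leq9\ell(\eta)$, and the corresponding $w_m$ sum to at most $2w(\Delta_j\vee\eta)$. Also $g_0\leq9\ell(\eta)W(\eta)$. The right side of (\ref{eq:sum}) is thus at most $1170\,\ell(\eta)W(\eta)$, which bounds the regret of the stages up to $M$ as claimed.

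\medskip\noindent\emph{The later stages.}
Suppose that a child of a cell of stage $m\geq M$ is tested. Its value is non-negative, so the median score of the parent was not $-1$. The test of the parent therefore lasted at least $K_mt_m/2$ rounds. By (\ref{eq:cost}), the total cost of its children is at most $5\kappa_m$, which is at most $10\eta$ times this duration. By (\ref{eq:stage}), the stages after $M$ contribute at most $40\eta n$. This proves the first bound.

For the second bound, take $\eta=\Delta$. A promising cell of stage $m\geq M$ contains an optimal leaf, and has $\delta_{d_m}<a_m\leq\Delta$. Under $(S)$, all its leaves are then optimal. If instead the optimal leaf is unique, $A(1/8)$ applied to its parent gives $\Delta\leq\delta_{D-1}$. Then $d_m=D$, and the conclusion is the same. So no cell of $\mathcal T_m$ is promising, and $v_{m+1}\leq v_m/8$ for all $m\geq M$. The summation leading to (\ref{eq:sum}) now bounds every partial sum of $\sum_mg_mv_m$ by the same right side.
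\end{proof}

\begin{remark}
For the exponential sequence and $\eta\leq\min(\delta,1)$, take in (\ref{eq:w}) the first depth with $\delta_d\leq c\eta/(c+2)$, a choice also made in \cite{CM}. Then $2^d\leq2e^2(\delta/\eta)^c$ and $s_d(\eta)\geq4\eta/(c+2)^2$, so
$$W\leq\sum_{j:\,\Delta_j\leq\eta}\frac1{\Delta_j\vee\Delta}+\frac{4(c+2)^2\delta^c}{\eta^{1+c}} .$$
With a unique optimal leaf, this crude estimate already improves (\ref{eq:CM}). It gains a factor $\eta$ in the second term, replaces $3^c$ by a polynomial in $c$, and replaces $\log N$ by $\log\log N$. With several optimal leaves, each of them is charged as a leaf of gap $\Delta$.
\end{remark}

\paragraph{Example: an exponential gain.}
Take $D$ even, $\delta=1/(2D)$, $\delta_d=\delta(D-d)$ and $\mu^*=3/4$. Write $h(j,k)=D-d(j,k)$. In the left half of the tree, place the optimal leaf $*$ and set $\Delta_j=\delta h(j,*)$. In the right half, mark one leaf $k$ below each node of depth $D/2$, and set $\Delta_j=\delta(D/2+h(j,k))$ below that node. This tree satisfies $(S)$.

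Each of these $2^{D/2-1}$ nodes contains a leaf of gap $\delta_{D/2}$. Thus Theorem 3 of \cite{CM} cuts neither these nodes nor their ancestors. That bound, and any bound that counts near-optimal cells, is $\Omega(2^{D/2})$. On the other hand, the depth $D-z+1$ gives $w(\delta z)/N\leq2^{1-z}z/\delta$ for $z=1,\dots,D$. Hence
$$W\leq\frac1\delta+\sum_{z=1}^{D-1}\frac z\delta+2^{D/2-1}\sum_{h=0}^{D/2}2^h\,\frac{2^{1-D/2-h}D}\delta=O(D^3),$$
and Median BAST has a total regret $O(D^3\log(D/\beta))$.

\section{Witness BAST}\label{sec:witness}

By Theorem \ref{thm:lower}, for convex sequences no bound that depends only on the distribution of the gaps can be of smaller order than $W$. A particular arrangement may still be much easier. Under $A(0)$, a single leaf $j\in\LL(i)$ with $\Delta_j>\delta_{d_i}$ proves that the optimal path avoids $i$, however good the other leaves of $i$ are. We call such a leaf a \emph{witness}. It is known that optimism can overlook informative bad arms \cite{LS,JZ}. Here we use such arms without paying for the number of leaves.

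In this section the optimal leaf $*$ is unique. A \emph{cut} is a set of nodes whose branches are disjoint and contain all sub-optimal leaves. Given numbers $b_i\geq0$ attached to the nodes, define
$$V(b)\eqdef\min_{\text{cuts }\mathcal C}\ \sum_{i\in\mathcal C}\frac1{s_{d_i}(b_i)} .$$
Let $\Delta_i^{(p)}$ be the smallest $a\geq0$ such that at most a fraction $p$ of $\LL(i)$ has a gap larger than $a$, and let $V_p\eqdef V(\Delta^{(p)})$. The recursion in Theorem 3 of \cite{CM} also computes a minimum cut, but with the smallest gap in each branch in place of this upper quantile.

The algorithm is given, for each node $i$, a non-empty set $S_i\subset\LL(i)$ of at most $K$ candidate witnesses. Each pair $(i,j)$ with $j\in S_i$ is an \emph{arm}, which is pulled by sampling $j$. An arm has its own count $n$, average reward $X$, and index $X+\delta_{d_i}+c_n$, where now
$$c_n\eqdef\sqrt{\frac{\log(16NKn^2/\beta)}{2n}},\qquad c_0=\infty .$$
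The arms \emph{above} a leaf $k$ are those with $k\in\LL(i)$. Let $B_k$ be the minimum of $1$ and of their indices. We write $X_k$ and $n_k$ for the statistics of the arm $(k,k)$. Algorithm \ref{alg:witness} follows the two best leaves, as LUCB does \cite{LUCB}. It gives the same regret budget to all arms above them, as in the primal-dual method for set cover \cite{BE}.

\begin{algorithm}[ht]
\caption{Witness BAST}\label{alg:witness}
\begin{algorithmic}
\FOR{each phase, with all statistics evaluated at its start}
\STATE Let $k_1\neq k_2$ be leaves with the two largest values, $B_{k_1}\geq B_{k_2}$
\STATE If $X_{k_1}-c_{n_{k_1}}>B_{k_2}$, sample $k_1$ forever
\FOR{$k\in\{k_1,k_2\}$ and each arm $(i,j)$ above $k$, with count $n$}
\STATE Pull it $\lceil1/\pi\rceil$ times, where $\pi=\min\{1,\ \delta_{d_i}+2c_n+B_{k_1}-B_k\}$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:witness}
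Assume $A(0)$, and let $b_i=\max_{j\in S_i}\Delta_j$. With probability at least $1-\beta/2$,
$$\bar R_\infty\leq C\,DK\,V(b)\log\frac{NK}{\beta\Delta}.$$
In particular, let $p\in(0,1)$, and form each $S_i$ from $K=\lceil p^{-1}\log(4N/\beta)\rceil$ independent uniform draws in $\LL(i)$. Then, with probability at least $1-\beta$,
$$\bar R_\infty\leq C\,\frac Dp\,V_p\log^2\frac N{p\beta\Delta}.$$
\end{theorem}

\begin{proof}
There are at most $2NK$ arms. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ we have $|X-\mu_j|\leq c_n$ for all arms $(i,j)$ and all $n$. We work under this event. Then $B_{k_1}\geq B_*\geq\mu^*$. If $k_1\neq*$, then also $B_{k_2}\geq\mu^*$. So the algorithm can only commit to $*$.

An arm $(i,j)$ above $k$ has an index at least $B_k$. Hence $\mu_j\geq B_k-\delta_{d_i}-2c_n$, which implies $\Delta_j\leq\pi$. Since $\pi\lceil1/\pi\rceil\leq2$, the regret of a phase is at most $4(D+1)K$. It remains to count the phases.

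Let $\Lambda=\log(NK/(\beta\Delta))$ and $\epsilon\in[\Delta/N,1]$. Fix an arm $(i,j)$ and write $\delta'=\delta_{d_i}$. Say that a phase is \emph{$\epsilon$-useful} for this arm if $4c_n\geq\epsilon$ at its start and the arm is pulled with $\pi\leq\delta'+4c_n$. We claim that
\begin{equation}\label{eq:useful}
\text{the number of $\epsilon$-useful phases is at most }C\Lambda(\delta'+\epsilon)/\epsilon^2 .
\end{equation}
Indeed, $4c_n\geq\epsilon$ implies $n\leq\bar n=C_1\Lambda/\epsilon^2$, and for $1\leq n\leq\bar n$ we have $c_n\leq\sqrt{C_2\Lambda/n}$. Here $C_1$ and $C_2$ are absolute, and we take $C_2\Lambda\geq1$. At most one useful phase starts with $n=0$. If $\delta'\geq4c_n$, the count increases by at least $1/(2\delta')$, and this happens at most $2\delta'\bar n+1$ times. Otherwise it increases by at least $\sqrt n/(8\sqrt{C_2\Lambda})$, so $\sqrt n$ increases by at least $1/(24\sqrt{C_2\Lambda})$. This happens at most $24\sqrt{C_2\Lambda\bar n}+1$ times, which proves (\ref{eq:useful}).

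Now fix a cut $\mathcal C$ attaining $V(b)$. For $i\in\mathcal C$, let $\epsilon_i=b_i-\delta_{d_i}>0$, and choose an arm $(i,j)$ with $\Delta_j=b_i$ as the witness of $i$. Its index is at most $\mu^*-\epsilon_i+2c_n$. Let $\epsilon=\min_{i\in\mathcal C}\epsilon_i$. We have $1/\epsilon\leq V(b)\leq N/\Delta$, where the second inequality uses the cut $\Sub$. Each phase before commitment falls into one of three cases.
\begin{itemize}
\item $k_1\neq*$. The witness of the node $i\in\mathcal C$ above $k_1$ has an index at least $\mu^*$, so $2c_n\geq\epsilon_i$. The phase is $\epsilon_i$-useful for it.
\item $k_1=*$ and $4c_{n_*}\geq\epsilon$. The phase is $\epsilon$-useful for the arm $(*,*)$.
\item $k_1=*$ and $4c_{n_*}<\epsilon$. Since the algorithm does not commit,
$$B_{k_2}\geq X_*-c_{n_*}\geq B_{k_1}-\epsilon/2\geq\mu^*-\epsilon/2 .$$
The witness of the node $i\in\mathcal C$ above $k_2$ thus has $2c_n\geq\epsilon_i/2$, and is pulled with $\pi\leq\delta_{d_i}+2c_n+\epsilon/2\leq\delta_{d_i}+4c_n$. The phase is $\epsilon_i$-useful for it.
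\end{itemize}
By (\ref{eq:useful}), there are at most $C\Lambda(1/\epsilon+\sum_{i\in\mathcal C}b_i/\epsilon_i^2)\leq2C\Lambda V(b)$ such phases. This proves the first bound.

For random sets, more than a fraction $p$ of $\LL(i)$ has a gap at least $\Delta_i^{(p)}$. So $b_i\geq\Delta_i^{(p)}$ for all $i$, except with probability at most $2N(1-p)^K\leq\beta/2$. In that case $V(b)\leq V_p$.
\end{proof}

The next result gives the corresponding lower bound on the tree itself, without rearrangement and for an arbitrary smoothness sequence.

\begin{theorem}\label{thm:instance}
Let $0\leq p<1$. Every algorithm that is $\beta$-safe under $A(p)$ has, for every $\mu$ as in Section \ref{sec:lower},
$$\med_\mu\geq\frac{V_p\log(1/\beta)}{24(D+1)} .$$
\end{theorem}

\begin{proof}
Assume that the median is finite. Take the numbers $\rho_j$ of Lemma \ref{lem:change}, and write $\rho(i)$ for their sum over $\LL(i)\cap\Sub$. Let $k\in\Sub$ have ancestors $i_0,\dots,i_D=k$, and let $0<\zeta<\min(\delta_{D-1},0.03)$. Define $\nu_j$ as the maximum of $\mu_j$ and of the numbers $\mu^*+\zeta-\delta_d$, over all $d$ such that $j\in\LL(i_d)$ and $\Delta_j\leq\Delta^{(p)}_{i_d}$.

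Then $\nu_k=\mu^*+\zeta$, all other means are at most $\mu^*$, and the leaf $*$ is unchanged. By the definition of the quantiles, $\nu$ satisfies $A(p)$ along the path to $k$. As $\zeta\to0$, the ratio $(\nu_j-\mu_j)^2/\Delta_j$ tends to the maximum of $s_d(\Delta_j)$ over these same depths, or to zero if there is none. Since $s_d$ is non-decreasing, Lemma \ref{lem:change} gives
$$\sum_{d=0}^D\rho(i_d)\,s_d\big(\Delta_{i_d}^{(p)}\big)\geq\lambda .$$
So each $k\in\Sub$ has an ancestor $i$ with $1/s_{d_i}(\Delta_i^{(p)})\leq(D+1)\rho(i)/\lambda$. The highest nodes with this property form a cut. Summing over it yields $V_p\leq(D+1)\med_\mu/\lambda$.
\end{proof}

Thus, on each such tree that satisfies $A(0)$, the total regret of Witness BAST is, with probability $1-\beta$, at most
$$C\,p^{-1}D^2\,\frac{\log^2(N/(p\beta\Delta))}{\log(1/\beta)}$$
times the median regret of any algorithm that is $\beta$-safe under $A(p)$. The competitor may know $\mu$.

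\paragraph{Example: a smaller exponent for the exponential sequence.}
Fix $\delta\leq1/2$, $\beta$, and $\gamma$ such that $c>1$, and let $D$ grow. In the rest of this section, the $O(\cdot)$ notation may depend on these three parameters. Put $\theta=\delta_{D-1}$, so that $N=2(\delta/\theta)^c$, and let $\mu^*=3/4$. In the left half, place $*$ and set $\Delta_j=\delta_{d(j,*)}$. The right half consists of two branches $H_1$ and $H_2$, in which all gaps equal $\theta$ and $\delta_1+\theta$ respectively. For large $D$ this tree satisfies $(S)$, and $\Delta=\theta$.

Take $p=1/4$, and consider the cut formed by the right half and the branches that leave the optimal path in the left half. It gives
$$V_p\leq\frac{\delta_1+\theta}{\theta^2}+\sum_{d=1}^{D-1}\frac1{(1-\gamma)^2\delta_d}=O(\Delta^{-2}).$$
So Witness BAST has a total regret $O(D^3\Delta^{-2})$, where $D=O(\log(1/\Delta))$.

In contrast, $W\geq N/(4\theta)$, which is of order $\Delta^{-1-c}$. BAST itself pays this much, even with noiseless rewards. Indeed, every node it selects has $B\geq\mu^*$. So it selects $H_2$ only while $c_n\geq\delta_1-\delta_2$, that is, $O(D)$ times. The term $X+\delta_1+c_n$ of the right half then always exceeds $\mu^*$: we have $c_n>\theta$ while $n\leq\theta^{-2}$, and afterwards at least half of the visits have gone to $H_1$. Hence the right half has $B>\mu^*$ as long as some leaf of $H_1$ has fewer than $\theta^{-2}$ visits. If the total regret is finite, the value of the right half is eventually constant, and at most that of the leaf $*$, which tends to $\mu^*$. So every leaf of $H_1$ is visited at least $\theta^{-2}$ times, and $\bar R_\infty\geq N/(4\theta)$.

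\medskip
A variant of this tree shows that the tolerance $p>0$ asked of the competitor cannot be dropped.

\begin{prop}\label{prop:needle}
In the setting of the example, for large $D$, there are trees $\mu^k$, $k\in H_2$, satisfying $(S)$, with the following properties. For each $k$, some algorithm that is $\beta$-safe under $(S)$ has $\med_{\mu^k}=O(D^2\theta^{-2})$. But for each algorithm that is $\beta$-safe under $(S)$, there is a $k$ such that $\Prob_{\mu^k}(\bar R_\infty>\lambda N/(5\theta))\geq1/4$.
\end{prop}

\begin{proof}
Let $\mu^0$ be the tree of the example with the gaps in $H_2$ changed to $\delta_1$. Let $\mu^k$ be obtained from $\mu^0$ by restoring the gap $\delta_1+\theta$ at the leaf $k$. All these trees satisfy $(S)$. The first claim follows from Theorem \ref{thm:witness} and the cut above, when each $S_i$ consists of one worst leaf of $\mu^k$ below $i$.

For the second claim, apply (\ref{eq:cone}) to $\mu^0$ at a leaf $j\in H_1$. All terms vanish but one, and it reads $\rho_j\theta\geq\lambda$. So $\med_{\mu^0}\geq\lambda N/(4\theta)$, and the regret exceeds $r=\lambda N/(5\theta)$ with probability more than $1/2$. Stop the experiment at this level, as in Lemma \ref{lem:change}. At most $r/\delta_1$ rewards come from $H_2$. So some $k\in H_2$ provides at most $4r/(\delta_1N)=O(1/\theta)$ of them in expectation under $\mu^0$. The relative entropy between the stopped experiments under $\mu^0$ and $\mu^k$ is therefore $O(\theta)$. We conclude by Pinsker's inequality, since the gaps of $\mu^k$ are at least those of $\mu^0$.
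\end{proof}

\section{Conclusion}

For a convex smoothness sequence and given leaf values with a unique maximum, the worst smooth arrangement costs a total regret of order $W\log(1/\beta)$, up to an iterated logarithm. Median BAST attains this without knowing the values. On an individual tree, the cost is the minimum cut $V_p$ up to logarithmic factors, provided that the competing algorithms tolerate a fixed fraction $p$ of exceptions. Both gains come from judging a branch by its typical or its bad leaves.

Several questions remain. We have not optimized the absolute constants, which are large, nor the logarithmic factors of Section \ref{sec:witness}. For non-convex sequences, Theorems \ref{thm:lower} and \ref{thm:median} may differ by a factor $D+1$. Finally, our proofs use the tree structure, and do not remove the dependence on the dimension in the Euclidean bounds of \cite{BCG,PP,Zhao}.

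\end{document}
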